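# Confidence bounds for diagnostic tests with partially ordered specificities, without gold standard: a dichotomy for the worst-case sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $d$ dichotomous diagnostic tests are applied to each item of a random sample, that true states are not observed, and that only a partial order of the specificities is assumed, with every test comparable to some other. We determine how many items are needed for an upper confidence bound on a sensitivity to come within $\varepsilon\le 1/10$ of the sharp bound available from an infinite sample. The confidence level is fixed above $1/2$, and we take the worst case over the laws that force the prevalence to be at least a fixed small constant.

If the order is a star, meaning that all comparisons involve one and the same test, then, apart from one trivial case, the answer is of order $d/\varepsilon^2$. For every other order it is $r^{r/2}/\varepsilon^2$ up to a factor exponential in $r$, where $r\ge d/2$ is the number of linearly independent comparisons.

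One explicit confidence bound attains both rates. Given a sample larger by a factor of order $d$, it also excludes a false value at least as often as any competing bound, wherever the competitor does so with probability at least $1/2$. In general this factor cannot be reduced.

## 1. Main results and applications

### 1.1. Introduction and outline

Mattner and Mattner [13] showed that the sensitivity of a diagnostic test can be bounded from above with neither a gold standard nor conditional independence. It suffices to have a second test known to be at least as specific. The study behind their paper had four tests, which they analysed in pairs or after merging three of them into one.

With many tests and a partial order of their specificities, the bound available from an infinite sample is easy to define. Can a confidence bound from a finite sample come close to it? And, since uniformly most accurate bounds rarely exist, how nearly can one procedure match all its competitors?

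Theorem 1.1 answers the first question for every order. If one test is compared with all the others and nothing more is assumed, then the worst-case sample size is linear in the number of tests. Under every other order it grows faster than any exponential function. For many tests it is then far larger than the sample size needed to estimate the complete table of test results. Theorem 1.2 answers the second question: where competitors have power at least $1/2$, the price of matching all of them is a factor of order $d$ in the sample size.

Both theorems are stated in Subsection 1.6. Section 2 contains auxiliary results on latent class models, which are proved in Section 3. The theorems are proved in Section 4.

The closest earlier work is [13], which treats $d=2$ and reduces the construction of confidence bounds to multinomial problems. Obradović [14] gives sharp bounds and confidence sets when the accuracy of a reference test is known exactly or approximately. Related bounds for classifiers evaluated without labels appear in [2, 12].

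Our sharp bounds are described by linear programs with known coefficients, for which inference is studied in [7]. Voronin [15] discusses the failure of uniform consistency when the constraint matrix is estimated. Here uniform consistency holds for each $d$, and the issue is the sample size it requires.

Theorem 1.2 B is a finite-sample counterpart of the large deviation optimality theorems of Hoeffding [9] and Kitamura [10]. Theorem 1.2 C is related to the lower bound of Blanchard, Carpentier and Gutzeit [3] for convex Gaussian hypotheses, which is sharp up to logarithmic factors. We know of no earlier result relating the required sample size to the structure of the assumed order. The one deep result we use is the theorem of Håstad [8] and Alon and Vũ [1] on weights of threshold gates.

### 1.2. Notation and conventions

For a finite set $\mathcal Z$, let $\operatorname{prob}(\mathcal Z)$ be the set of laws on $\mathcal Z$, and let $\delta_z$ be the point mass at $z$. Measures are nonnegative, and $\nu f$ is the integral of $f$ with respect to $\nu$. Unit vectors are written $\mathbf e_k$, and $\mathbf 1=(1,\dots,1)$. The symbols $\vee$ and $\wedge$ denote maximum and minimum, and $g^+=g\vee0$.

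We write $\mathbb P_q$ for probabilities under independent sampling from $q$. The sample size is that of the statistic considered, and $\hat q$ is the empirical law.

The Hellinger distance is $h(q,q')=\|\sqrt q-\sqrt{q'}\|_2$. Its square is jointly convex and does not increase under Markov kernels. For an event $E$ depending on $n$ observations, and for a function $\varphi$ with $0\le\varphi\le M$, we have
$$\|q-q'\|_1\le2h(q,q'),\qquad |\mathbb P_q(E)-\mathbb P_{q'}(E)|\le\sqrt n\,h(q,q'),\tag{1}$$
$$\sqrt{q'\varphi}\le\sqrt{q\varphi}+\sqrt M\,h(q,q').\tag{2}$$
Inequality (2) follows from the triangle inequality for the vectors $\sqrt{q\varphi}$ and $\sqrt{q'\varphi}$, formed pointwise.

### 1.3. Latent class models with ordered specificities

Let $d\ge2$, and call $x\in\mathcal X:=\{0,1\}^d$ a *pattern*. A parameter $\vartheta=(\pi,\chi_0,\chi_1)$ consists of the prevalence $\pi\in[0,1]$ and the laws $\chi_0,\chi_1\in\operatorname{prob}(\mathcal X)$ of the pattern among truly negative and truly positive items. The observations have the law
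$$\mu(\vartheta):=(1-\pi)\chi_0+\pi\chi_1.$$
Test $k$ has sensitivity $\mathrm{Se}_k:=\chi_1(x_k=1)$ and specificity $\mathrm{Sp}_k:=\chi_0(x_k=0)$. These $2d$ numbers and $\pi$ form the *accuracy vector* of $\vartheta$.

An *order* is a strict partial order $\prec$ on $\{1,\dots,d\}$ in which every test is comparable to some other test. Our model has the parameter space
$$\Theta_\prec:=\{\vartheta:\ \mathrm{Sp}_i\le\mathrm{Sp}_k\text{ whenever }i\prec k\}.$$
For $d=2$ this is the restricted latent class model of [13].

The *comparison graph* has an edge for each pair $i\prec k$. Let $r$ be $d$ minus its number of components, so that $d/2\le r\le d-1$. The order is a *star* if some test, the *centre*, belongs to every edge. By transitivity the centre is the least or the greatest element. We always give it the number 1.

Fix a test $j$. For $q\in\operatorname{prob}(\mathcal X)$, define the sharp bounds
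$$S(q):=\max\{\mathrm{Se}_j:\vartheta\in\Theta_\prec,\ \mu(\vartheta)=q\},\qquad \Pi(q):=\min\{\pi:\vartheta\in\Theta_\prec,\ \mu(\vartheta)=q\}.$$
The set of parameters involved is compact, and it is nonempty because $\pi=1$ is allowed.

If the order is a star with greatest element $j$, then Test $j$ may always be perfect, and $S\equiv1$. We call this the *trivial case*.

### 1.4. Confidence bounds and their accuracy

Throughout, $\beta\in\,]\frac12,1[$ is fixed and $\alpha:=1-\beta$. A possibly randomized statistic $\tilde\kappa$ is an *upper $\beta$-confidence bound* for $\kappa:\Theta_\prec\to\mathbb R$ if
$$\mathbb P_{\mu(\vartheta)}(\tilde\kappa\ge\kappa(\vartheta))\ge\beta\qquad\text{for all }\vartheta\in\Theta_\prec.$$
Lower bounds are covered by passing to $-\kappa$. In the terminology of [13], one upper bound is better than another if it exceeds $t$ with no larger probability, for every $\vartheta$ and every $t>\kappa(\vartheta)$.

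Fix $p\in\,]0,\frac1{20}]$. Let $N(\varepsilon)$ be the smallest sample size for which some upper $\beta$-confidence bound $\tilde S$ for $\mathrm{Se}_j$ satisfies
$$\mathbb P_q\big(\tilde S\le S(q)+\varepsilon\big)\ge\beta\tag{3}$$
for every $q$ with $\Pi(q)\ge p$.

Some restriction on $q$ is needed in (3), since $S(q)$ does not change when $q$ is diluted with all-negative patterns. Coverage is still required on all of $\Theta_\prec$.

### 1.5. Example: one direct test and three culture tests

In the *Clostridium difficile* study of [13], a direct test was compared with three culture tests. Assuming each culture test to be at least as specific as the direct one gives the star $1\prec2$, $1\prec3$, $1\prec4$. Two artificial laws show why neither pairing nor merging yields the sharp bound for $j=1$.

First let $q$ give mass $\frac1{10}$ to $\mathbf 1$, mass $\frac1{20}$ to each of $\mathbf e_2,\mathbf e_3,\mathbf e_4$, and the rest to the zero pattern. Each pair $(1,k)$ yields only $\mathrm{Se}_1\le\frac23$. Jointly, all three patterns $\mathbf e_k$ must be truly positive, and $S(q)=\frac25$.

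Now move mass $\frac1{20}$ from the zero pattern to $\mathbf e_1$. All four patterns $\mathbf e_k$ can then be truly negative, so $S(q)=1$. Merging the culture tests by a logical "or" and applying [13, Lemma 2.14] gives $\frac12$ instead. That bound needs the stronger assumption that the merged test is at least as specific as the direct one.

Thus a single pattern can offset $d-1$ others. This is the source of the factor $d$ for stars. Under other orders, rare patterns can offset superexponentially more than their own mass.

### 1.6. Main results

Let $q^{(k)}$ denote the marginal $2\times2$ table of Tests 1 and $k$, and put
$$h_*(q,q')^2:=\sum_{k=2}^dh\big(q^{(k)},q'^{(k)}\big)^2,\qquad \rho^2:=\frac{80\,d}{\alpha n}.$$
For a sample of size $n$ and a function $\kappa$ of the accuracy vector, define
$$\hat\Theta:=\big\{\vartheta\in\Theta_\prec:\ h(\hat q,\mu(\vartheta))\vee h_*(\hat q,\mu(\vartheta))\le\rho\big\},\qquad \overline\kappa:=\sup_{\vartheta\in\hat\Theta}\kappa(\vartheta).\tag{4}$$
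This is a profile Hellinger construction, of the kind used for moment restrictions in [11]. Its radius involves $d$ rather than the number $2^d$ of cells.

**Theorem 1.1.** *There are $c,C>0$, depending only on $\beta$ and $p$, such that the following holds for every $d$, every order and test $j$ outside the trivial case, and every $\varepsilon\in\,]0,\frac1{10}]$.*

**A.** *If the order is a star, then*
$$c\,d\,\varepsilon^{-2}\le N(\varepsilon)\le C\,d\,\varepsilon^{-2}.$$

**B.** *If the order is not a star, then*
$$c^r\,r^{r/2}\,\varepsilon^{-2}\le N(\varepsilon)\le C^r\,r^{r/2}\,\varepsilon^{-2}.$$

**C.** *Let $\Pi(q)\ge p$. The bound $\overline{\mathrm{Se}}_j$ from (4) satisfies (3) whenever $n$ is at least the applicable upper bound in Part A or B. For every order, it also satisfies (3) whenever*
$$n\ge C\,d^2\,\zeta^{-1}\varepsilon^{-2},$$
*provided that $q=\mu(\vartheta)$ for some $\vartheta\in\Theta_\prec$ such that $1-\pi$ times the smallest eigenvalue of the covariance matrix of $\chi_0$ is at least $\zeta>0$.*

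Part B covers linear orders with $d\ge3$, and two or more disjoint pairs of tests. It also covers a star to which a single comparison between two other tests has been added. Adding an assumption leaves every earlier confidence bound valid, but the sharper conclusion now implied by the model can be statistically out of reach.

Specifically, for large $d$ and any order that is not a star, the proof produces two laws at total variation distance at most $C^rr^{-r/2}$. Under the first, every test must have sensitivity at most $\frac23$. Under the second, all tests may have sensitivity 1. Part C shows that the superexponential sample size disappears when the results among true negatives satisfy no near-exact linear relation and the true negatives are not too rare. The procedure (4) need not know $\zeta$.

Call a function $\kappa$ of the accuracy vector *regular* if all the sets
$$H_t:=\{\mu(\vartheta):\vartheta\in\Theta_\prec,\ \kappa(\vartheta)>t\},\qquad t\in\mathbb R,$$
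are convex. Mixing two joint laws of state and pattern produces convex combinations of their values of $\pi$, $\chi_0$, $\chi_1$ and $\pi\chi_1$. Hence $\pi$, $\mathrm{Se}_j$, $\mathrm{Sp}_j$, $\mathrm{Se}_k-\mathrm{Se}_j$, $\pi(\mathrm{Se}_k-\mathrm{Se}_j)$ and their negatives are regular. These include both parameters bounded in the restricted model of [13].

**Theorem 1.2.** *There are $c,C,d_0>0$, depending only on $\beta$, such that the following holds for every $d$ and every order.*

**A.** *For every $n$ and $\vartheta\in\Theta_\prec$, with probability at least $\beta$ the set $\hat\Theta$ contains a parameter with the same accuracy vector as $\vartheta$. Thus the statistics $\overline\kappa$ are simultaneous upper $\beta$-confidence bounds.*

**B.** *Let $\kappa$ be regular, and let $\tilde\kappa$ be any upper $\beta$-confidence bound for $\kappa$ based on $n_0$ observations. If $\overline\kappa$ is based on $n\ge Cdn_0$ observations, then, for all $q$ and $t$,*
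$$\mathbb P_q(\tilde\kappa>t)\le\tfrac12\quad\Longrightarrow\quad \mathbb P_q(\overline\kappa>t)\le\mathbb P_q(\tilde\kappa>t)^d.$$

**C.** *Let $d\ge d_0$. Let $\kappa=-\pi$, or let the order be a star with least element 1 and $\kappa=\mathrm{Se}_1$. Let $n_0$ be sufficiently large, depending on the order and on $\beta$. Then for every upper $\beta$-confidence bound $\kappa^\sharp$ based on $n\le cdn_0$ observations, there are $q$, $t$ and an upper $\beta$-confidence bound $\tilde\kappa$ based on $n_0$ observations with*
$$\mathbb P_q(\tilde\kappa>t)\le\tfrac12<\mathbb P_q(\kappa^\sharp>t).$$

Both theorems concern orders of magnitude. We have not optimized the constant in (4), and it is too large for a study of the size considered in [13].

## 2. Auxiliary results on ordered latent class models

For $i\prec k$ put $g_{ik}(x):=x_i-x_k$, and let $K$ be the convex cone generated by these functions. Their linear span has dimension $r$, and each of them vanishes at $\mathbf 1$.

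Call a measure $\nu$ on $\mathcal X$ *ordered* if $\nu g\ge0$ for all $g\in K$. In particular, $\nu$ is ordered if the numbers $\nu x_k$ are all equal. The parameters $\vartheta\in\Theta_\prec$ with $\mu(\vartheta)=q$ correspond to the decompositions
$$q=\nu+\eta,\qquad \nu\text{ ordered},\tag{5}$$
through $\nu=(1-\pi)\chi_0$ and $\eta=\pi\chi_1$. The conditional law of a class of mass zero may be chosen freely, subject to the order.

### 2.1. A dual description of the sharp bound

**Lemma 2.1.** *Let $\Pi(q)\ge p$, $\varepsilon>0$ and $t:=S(q)+\varepsilon\le1$. There is $g=\sum_{i\prec k}\lambda_{ik}g_{ik}$, with all $\lambda_{ik}\ge0$, such that $f:=(x_j-t)\vee g$ satisfies*
$$qf\le-p\varepsilon,\qquad qg^+\le1,\qquad \mu(\vartheta')f\ge0\ \text{ for all }\vartheta'\in\Theta_\prec\text{ with }\mathrm{Se}_j(\vartheta')\ge t,\tag{6}$$
*and such that:*

*(i) $\max g\le r^{1+r/2}$;*

*(ii) for a star, all $\lambda_{ik}\le1$ and $g^+=\sum\lambda_{ik}g_{ik}^+$;*

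*(iii) under the eigenvalue assumption of Theorem 1.1 C, $\max g\le d/(2\zeta)$.*

### 2.2. Orders that are not stars

The next lemma is the reason for the dichotomy. Once there are two disjoint comparisons, the one-sided constraints of the order can imitate arbitrary linear constraints on a cube of nearly full dimension.

**Lemma 2.2.** *Let the order not be a star, and let $d$ exceed a suitable absolute constant. Then there are an integer $m$ with*
$$r-6\lceil\log_2(2d)\rceil-9\le m\le r$$
*and laws $Q_\sigma\in\operatorname{prob}(\mathcal X)$, for $\sigma\in\{-1,1\}^m$, with the following properties.*

*(i) The mean of $2x-\mathbf 1$ under $Q_\sigma$ is $A\sigma$, for a linear map $A:\mathbb R^m\to\mathbb R^d$.*

*(ii) For every $v\in\mathbb R^m$ there is $g\in K$ such that, for every $\sigma$, we have $g=v\cdot\sigma$ almost surely under $Q_\sigma$.*

It follows that every order can imitate a large star.

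**Lemma 2.3.** *Let the order be arbitrary, and let $d$ exceed a suitable absolute constant. Then there are $m\ge d/5$, functions $g_1,\dots,g_m\in K$, and laws $R_y\in\operatorname{prob}(\mathcal X)$, for $y\in\{0,1\}^m\cup\{0,-1\}^m$, such that:*

*(i) $g_k=-y_k$ almost surely under $R_y$;*

*(ii) $\sum_ya_yR_y$ is ordered whenever all $a_y\ge0$ and $\sum_ya_yy=0$;*

*(iii) for a star with least element 1, we have $R_0=\delta_{\mathbf 1}$, and $R_y(x_1=0)=1$ for $y\in\{0,1\}^m\setminus\{0\}$.*

### 2.3. Nearly equal marginals that force true positives

**Lemma 2.4.** *Outside the trivial case, there are $D\in\operatorname{prob}(\mathcal X)$, $B\subseteq\{x:x_j=0\}$ and $\gamma\in\,]0,1]$ such that:*

*(i) the numbers $Dx_1,\dots,Dx_d$ lie in an interval of length $\gamma$;*

*(ii) $D(B)\ge\frac5{12}$, and $\nu(B)=0$ for every ordered $\nu\le D$;*

*(iii) $\gamma\le2/d$ for a star, and $\gamma\le C^rr^{-r/2}$ otherwise, with an absolute constant $C$.*

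The proof uses the following published result.

**Fact** (Håstad [8], Alon and Vũ [1]). *There is an absolute constant $c_0>0$ with the following property. For every $m\ge2$ there is $v\in\mathbb R^m$, with $v\cdot\sigma\ne0$ on $\{-1,1\}^m$, such that every $u\in\mathbb Z^m$ satisfying $\operatorname{sgn}(u\cdot\sigma)=\operatorname{sgn}(v\cdot\sigma)$ on $\{-1,1\}^m$ has $\|u\|_\infty\ge c_0^m\,m^{m/2}$.*

Alon and Vũ, extending Håstad's construction, obtain for every $k$ a threshold gate with $k$ inputs that requires an integer weight of size at least $k^{k/2}2^{-k(2+o(1))}$. The form above follows by taking $k=m-1$ and treating the threshold as one more weight.

## 3. Proofs for Section 2

**Proof of Lemma 2.1.** Every decomposition (5) has
$$\eta(x_j-t)=\pi(\mathrm{Se}_j-t)\le-p\varepsilon.$$
By linear programming duality, the maximum of the left side over these decompositions equals
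$$\min_{\lambda\ge0}\ \max_{0\le\nu\le q}\big((q-\nu)(x_j-t)+\nu g\big)=\min_{\lambda\ge0}qf.$$
So every minimizer satisfies $qf\le-p\varepsilon$. Since $f\ge-1$ and $f\ge g$, we have $g^+\le f+1$, and hence $qg^+\le1$. If $\vartheta'$ is as in (6), with decomposition $\nu'+\eta'$, then
$$\mu(\vartheta')f\ge\nu'g+\eta'(x_j-t)\ge0.$$

(i) The equations $g(x)=x_j-t$, for $x\in\mathcal X$, divide the orthant $\lambda\ge0$ into finitely many pointed polyhedra, and $qf$ is affine on each. So the minimum is attained at a vertex of one of them.

The positive coordinates of this vertex solve a nonsingular square subsystem of these equations. The corresponding $g_{ik}$ are linearly independent, so the subsystem has size at most $r$. Its matrix has entries in $\{-1,0,1\}$, and its right side has entries in $[-1,1]$. Cramer's rule and Hadamard's inequality bound each coordinate by $r^{r/2}$. Thus $\max g\le\sum\lambda_{ik}\le r^{1+r/2}$.

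(ii) For a star and a fixed $x$, the numbers $g_{ik}(x)$ lie either all in $\{0,1\}$ or all in $\{0,-1\}$. This gives the formula for $g^+$.

Replace each $\lambda_{ik}$ by $\lambda_{ik}\wedge1$. In the first case $g(x)$ does not increase. In the second case $g(x)$ is unchanged or stays at most $-1$, so $f(x)$ is unchanged. The new $\lambda$ is therefore a minimizer, and it still satisfies (i).

(iii) Write $g(x)=w\cdot x$. Since $\sum w_k=0$, we have $G:=\max g=\max|g|=\|w\|_1/2$. The measure $\nu=(1-\pi)\chi_0$ satisfies $\nu\le q$ and $\nu g\ge0$, so $\nu|g|\le2\nu g^+\le2$. Hence
$$4\zeta G^2/d\le\zeta\|w\|_2^2\le\nu g^2\le2G.\qquad\square$$

**Proof of Lemma 2.2.** We use the coordinates $s=2x-\mathbf 1$, in which $K$ is generated by the functions $s_i-s_k$ with $i\prec k$. Put $L:=\lceil\log_2(2d)\rceil$.

*Step 1: three kinds of tests.* A graph with no isolated vertex and no two disjoint edges is a star or a triangle. So there are disjoint comparisons $a\prec a'$ and $b\prec b'$. Extend them to a spanning forest of the comparison graph with $r$ edges.

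This forest has no isolated vertex and degree sum less than $2d$, so at least $d/2$ vertices have degree 1 or 2. Since it is bipartite, at least $d/4$ of these are pairwise nonadjacent. For large $d$ we can choose $2(L+1)$ of them outside $\{a,a',b,b'\}$. Call them *padding tests*, and group them into pairs numbered $0,\dots,L$.

Delete one edge at each padding test of degree 2. In the resulting forest $F$, each padding test is a leaf whose neighbour is not a padding test. In each component of $F$, choose a root that is not a padding test.

Call *frozen* the roots, the $F$-neighbours of padding tests, and $a,a',b,b'$. Let $T$ be the set of tests that are neither frozen nor padding. The number of non-roots equals the number of edges of $F$, so
$$r-6(L+1)-4\le|T|\le r-1.$$

*Step 2: a positive combination of the edges.* Give weight $2^l$ to the two edges of $F$ at the $l$th padding pair, and weight 2 to all other edges of $F$. Let $g^0=w\cdot s\in K$ be the corresponding weighted sum of the functions $s_i-s_k$.

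Then $|w_k|=2^l$ on the $l$th pair. For $k\in T$ the integer $w_k$ is even, and $\sum_{k\in T}|w_k|\le4d$.

*Step 3: random patterns on which $g^0$ is constant.* Given $\sigma'\in\{-1,1\}^T$, set $s_k=\sigma'_k$ for $k\in T$. Set $s_{a'}=s_b=-1$, and $s_k=1$ for all other frozen tests. Put
$$z_0:=-\tfrac12\sum_{k\in T}w_k\sigma'_k.$$
This is an integer with $|z_0|\le2^L$.

For $l=0,\dots,L-1$, let $\xi_l=0$ if $z_l$ is even, let $\xi_l$ be an independent fair sign if $z_l$ is odd, and put $z_{l+1}:=(z_l-\xi_l)/2$. By induction $|z_l|\le2^{L-l}$, so $\xi_L:=z_L\in\{-1,0,1\}$. We obtain
$$\sum_{l=0}^L2^l\xi_l=z_0,\qquad \mathbb E\xi_l=0\ \ (l<L),\qquad \mathbb E\xi_L=2^{-L}z_0.$$

On the $l$th pair, let both numbers $\operatorname{sgn}(w_k)s_k$ equal $\xi_l$ if $\xi_l\ne0$. If $\xi_l=0$, let them be $(1,-1)$ or $(-1,1)$ with equal probabilities.

The padding tests then contribute $2z_0$ to $g^0$, which cancels the contribution of $T$. Thus $g^0$ equals a constant that does not depend on $\sigma'$. Moreover $\mathbb Es_k=\operatorname{sgn}(w_k)\mathbb E\xi_l$ on the $l$th pair, so $\mathbb Es$ is an affine function of $\sigma'$.

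*Step 4: every affine function of $\sigma'$ comes from $K$.* Let $v_0\in\mathbb R$ and $v'\in\mathbb R^T$. By telescoping along paths,
$$\sum_{k\in T}v'_k\big(s_k-s_{\operatorname{root}(k)}\big)$$
is a real linear combination of the generators belonging to the edges of $F$. Adding a large multiple of $g^0$ makes all coefficients positive. This gives an element of $K$ that equals $v'\cdot\sigma'$ plus a constant on the patterns of Step 3.

On these patterns $s_a-s_{a'}=2$ and $s_b-s_{b'}=-2$. Adding a nonnegative multiple of one of these two generators changes the constant to $v_0$.

Finally put $m:=|T|+1$. Let $Q_{(1,\sigma')}$ be the law constructed in Step 3, and let $Q_{(-1,-\sigma')}$ be its image under $s\mapsto-s$. The affine mean from Step 3 becomes linear in $\sigma$, which is (i). Every element of $K$ is odd in $s$, so Step 4 gives (ii). $\square$

**Proof of Lemma 2.3.** For a star, let $g_1,\dots,g_m$ be the $m=d-1$ generators of $K$. The map $x\mapsto(-g_k(x))_k$ is onto $\{0,1\}^m\cup\{0,-1\}^m$. Let $R_y$ be the point mass at a preimage of $y$, choosing $\mathbf 1$ for $y=0$. All three claims are immediate.

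Otherwise let $m'$ be the dimension given by Lemma 2.2, and put $m:=\lfloor m'/2\rfloor$. Then $m\ge d/5$ for large $d$. Given $y$, choose $\sigma$ at random as follows. The pair $(\sigma_{2k-1},\sigma_{2k})$ equals $(y_k,y_k)$ if $y_k\ne0$, and is uniform on $\{(1,-1),(-1,1)\}$ otherwise. A remaining coordinate, if there is one, is a fair sign.

Let $R_y$ be the resulting mixture of the $Q_\sigma$. Lemma 2.2(ii), applied to $-(\sigma_{2k-1}+\sigma_{2k})/2$, gives (i). By Lemma 2.2(i), the mean of $2x-\mathbf 1$ under $R_y$ is linear in $y$. Hence the measure in (ii) has equal marginals and is ordered. $\square$

**Proof of Lemma 2.4.** *Stars with least centre.* This includes $d=2$, after renumbering. Let $D$ be uniform on $\mathbf e_2,\dots,\mathbf e_d$, and let $\gamma=1/(d-1)$. An ordered $\nu\le D$ satisfies $0\le\nu g_{1k}=-\nu(\{\mathbf e_k\})$, so it vanishes. Outside the trivial case, $B=\{x_j=0\}$ has $D(B)\ge\frac12$.

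*Stars with greatest centre and $d\ge3$.* Here $j\ne1$. Put
$$B:=\{\mathbf 1-\mathbf e_j-\mathbf e_k:\ k\ne1,j\}.$$
Let $D$ give mass $\frac12$ to $\mathbf e_j$ and spread mass $\frac12$ uniformly over $B$. Then (i) holds with $\gamma=1/(2(d-2))\le2/d$. For an ordered $\nu\le D$ and $k\ne1,j$, we have
$$0\le\nu g_{k1}=-\nu(\{\mathbf 1-\mathbf e_j-\mathbf e_k\}),$$
so $\nu(B)=0$.

*Other orders, with $r$ bounded.* There is a comparison $i\prec k$ with $k\ne j$. Take $D=\delta_{\mathbf e_k}$, $B=\{\mathbf e_k\}$ and $\gamma=1$, and choose $C$ large enough.

*Other orders, with $r$ large.* Take $m$ from Lemma 2.2 and $v$ from the Fact. Let $V:=\{\sigma:v\cdot\sigma>0\}$. Let $z=\sum_{\sigma\in V}a_\sigma\sigma$ minimize $\|z\|_\infty$ over the convex hull of $V$, and put $\gamma:=\|z\|_\infty\in\,]0,1]$.

By the minimax theorem, there is $u$ with $\|u\|_1\le1$ and $u\cdot\sigma\ge\gamma$ on $V$. Rounding the coordinates of $mu/\gamma$ to integers changes its scalar product with any $\sigma$ by at most $m/2$. The rounded vector is therefore positive on $V$ and negative on $-V$. The Fact gives $2m/\gamma\ge c_0^mm^{m/2}$. Since $r-m=O(\log r)$, this implies (iii).

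Put $D:=\sum_\sigma a_\sigma Q_\sigma$. The map $A$ sends $[-1,1]^m$ into $[-1,1]^d$, so $\|Az\|_\infty\le\gamma$. Hence $|Dx_k-\frac12|\le\gamma/2$ for all $k$. This gives (i), and for large $r$ it gives $D(B)\ge\frac5{12}$ with $B=\{x_j=0\}$.

Lemma 2.2(ii), applied to $-v$, yields $g\in K$ that is strictly negative $D$-almost surely. So every ordered $\nu\le D$ vanishes. $\square$

## 4. The remaining proofs

We first show that matching $m$ expectations costs a squared Hellinger distance of order $m/n$, whatever the size of the sample space. The device of shrinking a convex set towards a maximizer is familiar from the analysis of universal portfolios [4].

**Lemma 4.1.** *Let $P$ be a law on a finite set, and let $\hat P$ be the empirical law of $n$ independent observations from $P$. Let $\mathcal L$ be a linear space of functions of dimension at most $m$, and let $\gamma\in\,]0,1[$. With probability at least $1-\gamma$, there is a law $P'$ with $P'\varphi=P\varphi$ for all $\varphi\in\mathcal L$ and*
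$$n\,h(\hat P,P')^2\le32m+64\log(1/\gamma).$$

**Proof.** By restricting to the support of $P$ and centring, we may assume that $P$ has full support, that $P\varphi=0$ on $\mathcal L$, and that $\dim\mathcal L=m\ge1$. (For dimension zero take $P'=\hat P$.)

The set $\Lambda:=\{u\in\mathcal L:u\ge-1\}$ is then a compact convex neighbourhood of 0 in $\mathcal L$. On $\Lambda$ put
$$F(u):=n\hat P\frac u{2+u},\qquad \Delta(u):=nP\frac{u^2}{2(2+u)}.$$
The function $F$ is concave, and $\Delta$ is convex with $\Delta(0)=0$. Let $F^*=F(u^*)$ be the maximum of $F$.

*Step 1: some $P'$ has $nh(\hat P,P')^2\le4F^*$.* Let $\mathcal P$ be the compact convex set of laws that annihilate $\mathcal L$. By the minimax theorem,
$$a:=\max_{P'\in\mathcal P}\sum_z\sqrt{\hat P(z)P'(z)}=\max_{P'\in\mathcal P}\inf_{\psi>0}\frac{\hat P(1/\psi)+P'\psi}2=\inf_{\psi>0}\frac{\hat P(1/\psi)+b_\psi}2,$$
where $b_\psi:=\max_{P'\in\mathcal P}P'\psi$.

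Linear programming duality gives $u\in\mathcal L$ with $\psi\le b_\psi(1+u)$. In particular $1+u>0$, so $u\in\Lambda$. Since $1/(1+u)\ge1-2u/(2+u)$, we get
$$b_\psi\,\hat P(1/\psi)\ge1-2F^*/n.$$
The inequality of arithmetic and geometric means yields $a^2\ge1-2F^*/n$. A maximizing $P'$ therefore satisfies
$$h(\hat P,P')^2=2(1-a)\le2(1-a^2)\le4F^*/n.$$

*Step 2: the tail of $F^*$.* For $u\in\Lambda$, the function $v=u/(2+u)$ satisfies
$$|v|\le1,\qquad nPv=-\Delta(u),\qquad nPv^2\le2\Delta(u).$$
Using $e^y\le1+y+y^2$ for $|y|\le1$, we obtain
$$\mathbb Ee^{F(u)/4}\le e^{-\Delta(u)/8},\qquad \mathbb Ee^{-F(u)/8}\le e^{5\Delta(u)/32}.\tag{7}$$
With respect to Lebesgue measure on $\Lambda$, put
$$U:=\int e^{F/4},\qquad V:=\int e^{-F/8-5\Delta/16},\qquad I:=\int e^{-5\Delta/32}.$$
The map $u\mapsto(u^*+u)/2$ sends $\Lambda$ into itself. Concavity of $F$ and the Cauchy–Schwarz inequality give
$$U\ge2^{-m}e^{F^*/8}\int e^{F/8}\ge2^{-m}e^{F^*/8}I^2/V.$$
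By (7), $\mathbb EV\le I$. By (7) and $\Delta(4u/5)\le\frac45\Delta(u)$,
$$\mathbb EU\le\int e^{-5\Delta(4u/5)/32}\,du\le(5/4)^mI.$$
Consequently
$$\mathbb Ee^{F^*/16}\le2^{m/2}\,\mathbb E\sqrt{UV}\,/I\le(5/2)^{m/2}\le e^{m/2}.$$
By Markov's inequality, $F^*\le8m+16\log(1/\gamma)$ with probability at least $1-\gamma$. $\square$

**Proof of Theorem 1.2 A.** Let $q=\mu(\vartheta)$, and let $P$ be the joint law of the true state $y$ and the pattern $x$. Apply Lemma 4.1 to the complete sample, including its unobserved states, with $\gamma=\alpha/2$ and the $3d$ functions
$$y,\qquad x_k,\ yx_k\quad(1\le k\le d),\qquad x_1x_k\quad(2\le k\le d).$$
Since $d\ge2$ and $\alpha<\frac12$, we have $96d+64\log(2/\alpha)\le80d/\alpha$. So with probability at least $1-\alpha/2$ we obtain $P'$ with $h(\hat P,P')\le\rho$.

The law $P'$ defines a parameter $\vartheta'$ with the same accuracy vector as $\vartheta$. (If a class has mass zero, keep its conditional law from $\vartheta$.) Thus $\vartheta'\in\Theta_\prec$, and marginalization gives $h(\hat q,\mu(\vartheta'))\le\rho$.

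The laws $\mu(\vartheta')$ and $q$ have the same tables for Tests 1 and $k$, so $h_*(\hat q,\mu(\vartheta'))=h_*(\hat q,q)$. Bounding $h^2$ by the chi-square divergence gives $\mathbb Eh(\hat q^{(k)},q^{(k)})^2\le3/n$. Hence
$$\mathbb P_q\big(h_*(\hat q,q)>\rho\big)\le\frac{3d}{n\rho^2}\le\frac\alpha2,\tag{8}$$
and $\vartheta'\in\hat\Theta$ with probability at least $\beta$. $\square$

**Proof of Theorem 1.2 B.** We use the conditioning argument of Csiszár [5]. Let $b:=\mathbb P_q(\tilde\kappa>t)\le\frac12$ and $E:=\{\overline\kappa>t\}$. We may assume that $\mathbb P_q(E)>0$.

On $E$, the law $\hat q$ belongs to the convex set
$$H':=\{q'':\ h(q'',q')\le\rho\text{ for some }q'\in H_t\}.$$
So $\tilde q:=\mathbb E_q(\hat q\mid E)$ also belongs to $H'$. By symmetry, each observation has conditional law $\tilde q$ given $E$. The Kullback–Leibler divergence from a product law is at least the sum of the marginal divergences, and therefore
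$$-\log\mathbb P_q(E)=\mathrm{KL}\big(\mathbb P_q(\,\cdot\mid E)\,\|\,\mathbb P_q\big)\ge n\,\mathrm{KL}(\tilde q\,\|\,q).\tag{9}$$

Put $\beta':=\frac\beta2+\frac14$, so that $\frac12<\beta'<\beta$. By the coverage of $\tilde\kappa$ and (1),
$$\mathbb P_{\tilde q}(\tilde\kappa>t)\ge\beta-\sqrt{n_0}\,\rho\ge\beta',$$
provided that $C$ is large enough. The data processing inequality gives
$$n_0\,\mathrm{KL}(\tilde q\,\|\,q)\ge\beta'\log\frac{\beta'}b+(1-\beta')\log\frac{1-\beta'}{1-b}.$$
By (9) the left side is finite, so $b>0$.

The right side divided by $\log(1/b)$ is continuous and positive for $b\in\,]0,\frac12]$, and it tends to $\beta'$ as $b\to0$. It is therefore at least some $c_1>0$ depending only on $\beta$. Now (9) yields $\mathbb P_q(E)\le b^{c_1n/n_0}$, which is at most $b^d$ if $C\ge1/c_1$. $\square$

**Proof of Theorem 1.1: Part C and the upper bounds.** By Theorem 1.2 A, $\overline{\mathrm{Se}}_j$ is an upper $\beta$-confidence bound. Let $\Pi(q)\ge p$ and $t:=S(q)+\varepsilon$. We may assume that $t\le1$. Take $f$ and $g$ from Lemma 2.1. If $\overline{\mathrm{Se}}_j>t$, then there is $q'$ with
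$$q'f\ge0,\qquad h(\hat q,q')\le\rho,\qquad h_*(\hat q,q')\le\rho.\tag{10}$$
We show that this has probability at most $\alpha$.

*Arbitrary orders.* Put $\varphi:=f+1$ and $M:=2+\max g$. Then $0\le\varphi\le M$, $q\varphi\le1-p\varepsilon$ and $q\varphi^2\le M$. Suppose that
$$n\ge\frac{1280\,dM}{\alpha p^2\varepsilon^2},\qquad\text{that is,}\qquad \sqrt M\rho\le\frac{p\varepsilon}4.$$
By (2), the event (10) implies
$$\hat q\varphi\ge(1-p\varepsilon/4)^2\ge q\varphi+p\varepsilon/2.$$
By Chebyshev's inequality, this has probability at most $4M/(np^2\varepsilon^2)\le\alpha$.

Lemma 2.1(i) and $d\le2r$ now give the upper bound in Part B. Under the eigenvalue assumption, Lemma 2.1(iii) and $\zeta\le\frac14$ give $M\le d/\zeta$, which proves the last assertion of Part C.

*Stars.* The function $f_0:=f-g^+$ satisfies $|f_0|\le1$. By (8) and Chebyshev's inequality, with probability at least $\beta$ we have
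$$h_*(\hat q,q)\le\rho\qquad\text{and}\qquad|\hat qf_0-qf_0|\le\rho.$$
Suppose that (10) holds as well. Then $q'f_0\le qf_0+3\rho$ by (1).

Each $g_{ik}^+$ is the indicator of one cell in one of the tables defining $h_*$, and different comparisons use different tables. Lemma 2.1(ii) and the triangle inequality therefore give
$$\sqrt{q'g^+}\le\sqrt{qg^+}+h_*(q,q')\le\sqrt{qg^+}+2\rho.$$
Using (6), we get $q'f\le-p\varepsilon+7\rho+4\rho^2$. This is negative if $\rho\le p\varepsilon/8$, contradicting (10). So $n\ge5120\,d/(\alpha p^2\varepsilon^2)$ suffices. $\square$

**Proof of Theorem 1.1: the lower bounds.** We apply the two-point Hellinger argument, as in [6], along a path. Take $D,B,\gamma$ from Lemma 2.4. Let $D'$ be the product law on $\mathcal X$ with
$$D'x_k=\big(\max_lDx_l-Dx_k\big)/\gamma.$$
Then $D+\gamma D'$ has equal marginals. Put $\phi_1:=\arctan\sqrt\gamma\le\sqrt\gamma$ and
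$$q_\phi:=\tfrac15\delta_{\mathbf 1}+\tfrac45\big(\cos^2\phi\;D+\sin^2\phi\;D'\big),\qquad0\le\phi\le\phi_1.$$
These laws are the images of $(\cos^2\phi,\sin^2\phi)$ under one Markov kernel, so $h(q_\phi,q_{\phi'})\le|\phi-\phi'|$. We need three facts about them.

First, $S(q_0)\le\frac23$. Indeed, removing the atom at $\mathbf 1$ from an ordered $\nu\le q_0$ leaves an ordered measure below $D$. Hence $\nu(B)=0$, and every decomposition (5) has $\eta(x_j=0)\ge\frac45\cdot\frac5{12}=\frac13$.

Second, $S(q_{\phi_1})=1$, because we may take $\eta=\frac15\delta_{\mathbf 1}$.

Third, $S(q_\phi)\le\frac45$ implies $\Pi(q_\phi)\ge\frac1{20}\ge p$. To see this, take a decomposition with prevalence $\Pi(q_\phi)$ and move the whole atom at $\mathbf 1$ into $\eta$. The result is again of the form (5), and it has
$$\mathrm{Se}_j\ge\frac{1/5}{1/5+\Pi(q_\phi)}.$$

Now let $\ell:=\lfloor2/(15\varepsilon)\rfloor\ge1/(15\varepsilon)$, and put $q^i:=q_{i\phi_1/\ell}$ for $i=0,\dots,\ell$. Let $\tilde S$ be as in the definition of $N(\varepsilon)$, with sample size $n$, and suppose that $\sqrt{n\gamma}/\ell<2\beta-1$. We claim that $S(q^i)\le\frac23+i\varepsilon$ for all $i\le\ell$.

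This holds for $i=0$. If it holds for some $i<\ell$, then $S(q^i)\le\frac45$, so (3) applies at $q^i$. By (1),
$$\mathbb P_{q^{i+1}}\big(\tilde S\le S(q^i)+\varepsilon\big)>\beta-(2\beta-1)=\alpha.$$
Coverage at $q^{i+1}$ then forces $S(q^{i+1})\le S(q^i)+\varepsilon$, which proves the claim.

For $i=\ell$ the claim gives $1\le\frac45$, a contradiction. Therefore
$$N(\varepsilon)\ge\frac{(2\beta-1)^2}{225\,\gamma\,\varepsilon^2},$$
and Lemma 2.4(iii) gives both lower bounds. $\square$

**Proof of Theorem 1.2 C.** Take $m\ge d/5$, $g_k$ and $R_y$ from Lemma 2.3. Put $J:=\lceil e^{m/108}\rceil$, and define $\tau>0$ by
$$n_0m^2\tau^2=128\log(2/\alpha).$$
Below, $\tau$ is required to be small in terms of the order and $\beta$ only. This holds for large $n_0$. Put
$$(t,\psi):=\begin{cases}(-5\tau/4,\ 1)&\text{if }\kappa=-\pi,\\ (1-5\tau/4,\ 1-x_1)&\text{if }\kappa=\mathrm{Se}_1.\end{cases}$$

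*Step 1: a family of laws.* Let $z^1,\dots,z^J\in\{0,1\}^m$ be vectors to be chosen in Step 3. Consider $2m+2J+1$ labels, carrying the vectors $\pm\mathbf e_k$, $\pm z^i$ and $0$. Labels stay distinct even if their vectors coincide.

For $z\in\{0,1\}^m$, let $a_z$ be the law on labels with masses
$$\frac1{20m}+\tau z_k\ \text{ at }\mathbf e_k,\qquad \frac1{20m}\ \text{ at }-\mathbf e_k,\qquad \tau\ \text{ at each of }\pm z^i,$$
and the remaining mass at the label $0$. For small $\tau$ this remainder exceeds $\frac45$. The law $a_z$ does not depend on the choice of the $z^i$, and the mean of the carried vector is $\tau z$. Let $q_z$ be the corresponding mixture of the $R_y$.

We have $q_{z^i}\in H_t$ for every $i$. Indeed, $q_{z^i}-\tau R_{z^i}$ is ordered by Lemma 2.3(ii), which gives a parameter with $\pi=\tau$. For $\kappa=\mathrm{Se}_1$, assign the mass of the label $0$ to $\eta$ as well. By Lemma 2.3(iii), this gives $1-\mathrm{Se}_1<5\tau/4$.

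*Step 2: competitors.* Write $|z|=\sum z_k$. Call $z$ *good* if $|z|\ge m/3$ and $z\cdot z^i\le\frac23|z|$ for all $i$. For good $z$ put
$$g:=\frac3{2|z|}\sum_kz_kg_k\in K,\qquad f:=\big((-g)\wedge\psi\big)-\frac{5\tau}4.$$
If $\kappa(\vartheta)>t$, then the decomposition (5) of $\mu(\vartheta)$ gives
$$\mu(\vartheta)f\le-\nu g+\eta\psi-5\tau/4\le0.$$

Under $R_y$ we have $-g=3\,z\cdot y/(2|z|)$. For large $m$ this is at most $\psi$ for every vector $y$ carried by a label, by goodness and Lemma 2.3(iii). Hence
$$q_zf=\frac\tau4,\qquad q_zf^2\le\frac9{4|z|}\Big(\frac1{10m}+\tau\Big)+2J\tau+\frac{\tau^2}{16}\le\frac1{m^2}$$
for small $\tau$.

Let $\omega:=m^2\tau/16$. For small $\tau$ we have $\omega|f|\le\frac12$ on all of $\mathcal X$. From $n_0$ observations $X_l$, form
$$W:=\prod_{l=1}^{n_0}\big(1+\omega f(X_l)\big).$$
Set $\tilde\kappa:=t$ if $W\ge1/\alpha$, and $\tilde\kappa:=1$ otherwise. Since $\mathbb EW\le1$ whenever $\kappa(\vartheta)>t$, this is an upper $\beta$-confidence bound.

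The inequality $1/(1+y)\le1-y+2y^2$ for $|y|\le\frac12$ gives
$$q_z\frac1{1+\omega f}\le1-\frac{\omega\tau}4+\frac{2\omega^2}{m^2}=1-\frac{m^2\tau^2}{128}.$$
Markov's inequality for $1/W$ now yields
$$\mathbb P_{q_z}(\tilde\kappa>t)\le\alpha^{-1}e^{-n_0m^2\tau^2/128}=\tfrac12.\tag{11}$$

*Step 3: no single bound matches them all.* We use a second moment form of Wyner's soft covering argument [16]. Choose $z,z^1,\dots,z^J$ independently and uniformly from $\{0,1\}^m$. By Hoeffding's inequality, $z$ fails to be good with probability at most $(J+1)e^{-m/54}$.

Let $a_0$ denote the law $a_z$ for $z=0$. The chi-square divergence of $a_z$ from $a_0$ is at most
$$20m^2\tau^2+\tfrac54m^2\tau^2\le22m^2\tau^2.$$
So the density of $a_z^{\otimes n}$ with respect to $a_0^{\otimes n}$ has second moment at most $\exp(22nm^2\tau^2)$. Since $n\le5cmn_0$, this is at most $e^{m/216}$ if $c$ is small enough in terms of $\beta$. Bounding the variance of an average of $J$ independent densities gives
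$$\mathbb E\,\Big\|\frac1J\sum_{i=1}^Ja_{z^i}^{\otimes n}-2^{-m}\sum_za_z^{\otimes n}\Big\|_1\le\sqrt{e^{m/216}/J}\le e^{-m/432}.$$

For $d\ge d_0$ we can therefore fix $z^1,\dots,z^J$ so that this norm and the fraction of vectors $z$ that are not good sum to less than $\beta-\frac12$. Passing from labels to patterns does not increase the norm.

By Step 1, $\mathbb P_{q_{z^i}}(\kappa^\sharp>t)\ge\beta$ for all $i$. It follows that
$$2^{-m}\sum_{z\text{ good}}\mathbb P_{q_z}(\kappa^\sharp>t)>\tfrac12.$$
So some good $z$ has $\mathbb P_{q_z}(\kappa^\sharp>t)>\frac12$. Together with (11), this proves the claim. $\square$
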